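# A Direct Proof of the Finite Sample Error Bound for Parzen Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parzen Windows classifier labels a point by a kernel weighted vote of the training data. Zhang, Peng and Riedel bounded its finite sample squared error by $2(D+S+A)$, where $S+A$ is the Cucker–Smale bound for regularized least squares (RLS) and $D$ measures the distance between the two methods. In this paper we give a short proof of their theorem that makes no use of RLS. We first obtain two estimates from Hoeffding's inequality, whose proof is included. We then split one eigenfunction expansion at the parameter $\lambda$. This gives the smaller bound $S+A$, simultaneously for all admissible $\lambda$. Finally, we discuss what bounds of this form can certify.

## Introduction

Parzen Windows (Parzen 1962) is among the simplest nonparametric methods in machine learning. Its output is an average of independent random functions, so one expects its error analysis to be simple as well.

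The finite sample bound of (Zhang, Peng, & Riedel 2005), hereafter ZPR, is obtained indirectly. They expand the RLS coefficients in a Neumann series, identify Parzen Windows with the first term, and estimate the remainder. They then invoke the error bound for RLS (Cucker & Smale 2002; Poggio & Smale 2003). That bound rests on covering number estimates and carries all of the probabilistic work. Later papers revisit the connection with RLS (Peng & Seetharaman 2014) and bound the error of a related regularization algorithm (Peng & Zhang 2018). We know these two papers only through their abstracts, neither of which announces a new proof of the ZPR inequality.

Integral operator methods offer an analysis of RLS without covering numbers (De Vito et al. 2005; Smale & Zhou 2007). Using such an analysis in the ZPR argument would still leave two tasks: bounding the error of RLS, and comparing RLS with Parzen Windows. Here we apply the integral operator to Parzen Windows itself, which removes both.

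The tools are standard, and we credit them where they appear. The observation we add is that the ZPR restriction on $\lambda$, imposed to make the Neumann series converge, places the whole spectrum of the integral operator below $\lambda$, up to a sampling error. This yields: (1) a self-contained proof of the ZPR theorem with no matrix inverse, Neumann series or covering number; (2) a stronger bound, without the term $D$ or the factor 2, that is uniform in $\lambda$.

## Parzen Windows

Let $(x_1,y_1),\dots,(x_m,y_m)$ be drawn independently from a distribution $\rho$ on $X\times[-M,M]$, where $X\subseteq\mathbb R^n$. For class labels $y=\pm1$, any $M\ge1$ will do. Let $\rho_X$ be the marginal on $X$, let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$, and let $f_\rho(x)=E[y\mid x]$ be the target function.

As in ZPR, the kernel is $k(x,x')=e^{-\|x-x'\|^2/\sigma^2}$. We write $k_x=k(x,\cdot)$. For $\lambda>0$, the Parzen Windows function is

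$$f_{p,\lambda}=\frac1{1+\lambda m}\sum_{i=1}^m y_ik_{x_i}=\frac{g}{\lambda+1/m},\qquad g=\frac1m\sum_{i=1}^m y_ik_{x_i}.\tag{1}$$

This is the function $f_p$ of ZPR's Equation (14), the one that their proof bounds. Its sign is the Parzen Windows classifier.

We use the basic facts about the reproducing kernel Hilbert space $\mathcal H_k$ (Cucker & Smale 2001). Each $k_x$ is a unit vector, and $h(x)=\langle h,k_x\rangle_k$ for $h\in\mathcal H_k$. Hence

$$\|h\|_\rho\le\sup_x|h(x)|\le\|h\|_k.\tag{2}$$

The integral operator $L_kf=\int_X f(x)k_x\,d\rho_X$ maps $L^2(\rho_X)$ into $\mathcal H_k$, and the reproducing property gives

$$\langle L_kf,h\rangle_k=\int_X fh\,d\rho_X.\tag{3}$$

On $L^2(\rho_X)$ this operator is nonzero, compact, self-adjoint and positive semidefinite. So $L^2(\rho_X)$ has an orthonormal basis of eigenfunctions $\phi_j$, with eigenvalues $t_j\ge0$ and a largest eigenvalue $\tau>0$. We write

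$$f_\rho=\sum_j a_j\phi_j,\qquad \sum_j a_j^2=\|f_\rho\|_\rho^2\le M^2.\tag{4}$$

## Regularized Least Squares Bound

From the theory of RLS we need only the definitions of the terms in its bound. Fix $0<\delta<1$ and any constant $c_v>0$. Let $v^*=v^*(m,\delta)$ be the positive root of

$$\frac m4v^3-\ln\Big(\frac{4m}\delta\Big)v-c_v=0.\tag{5}$$

The constant $C_k$ of ZPR equals 1 for the Gaussian kernel, so the sample and approximation terms are

$$S(\lambda)=32M^2\Big(1+\frac1\lambda\Big)^2v^*,\qquad A(\lambda)=\lambda^{1/2}\|L_k^{-1/4}f_\rho\|_\rho^2=\sum_{a_j\ne0}\Big(\frac\lambda{t_j}\Big)^{1/2}a_j^2.\tag{6}$$

We allow $A(\lambda)=+\infty$.

Let $K_{ij}=k(x_i,x_j)$ and $B=K-I$, and let $\|B\|$ be the largest row sum of the nonnegative matrix $B$. We call $\lambda$ *admissible* if

$$\lambda>\lambda_0=\max\Big\{0,\frac{\|B\|-1}m\Big\}.\tag{7}$$

For such $\lambda$, ZPR define

$$D(\lambda)=\frac{\|B\|^2}{\lambda^2(\lambda m+1-\|B\|)^2}.$$

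Their theorem bounds $\|f_{p,\lambda}-f_\rho\|_\rho^2$ by $2(D+S+A)$ at the admissible $\lambda$ that minimizes this sum. The confidence $1-\delta$, inherited from the RLS bound, is implicit in their statement. They also inherit the condition $|f(x)-y|\le M$ on the hypotheses $f$. We use it only for $f=0$.

Set $w=\min\{1,v^*\}$. Dividing (5) by $v^*$ gives the only properties of $v^*$ that the proof needs:

$$m(v^*)^2>4\ln(4m/\delta)>1,\qquad\text{and hence}\qquad \frac1m\le w\le1.\tag{8}$$

## Parzen Windows as Approximation to an Integral Operator

In this section we compare $g$ with $L_kf_\rho$, and $\tau$ with the row sums of $K$. Both comparisons come from Hoeffding's inequality in Hilbert space. The inequality is known (Hoeffding 1963; Kallenberg & Sztencel 1991; Pinelis 1994), and the use of $\cosh$ in its proof follows Pinelis.

**Lemma 1** *Let $\xi_1,\dots,\xi_m$ be independent, mean zero random vectors in a real separable Hilbert space, with $\|\xi_i\|\le c$ for some $c>0$. Then $\|\frac1m\sum_i\xi_i\|\le cw$ with probability at least $1-\delta/2$.*

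**Proof** If $w=1$, this is the triangle inequality. Otherwise $w=v^*$, and we rescale so that $c=w$. For a fixed vector $u$ of norm $r$,

$$\|u+\xi_i\|^2\le r^2+2\langle u,\xi_i\rangle+w^2.$$

The right side lies in the interval $[(r-w)^2,(r+w)^2]$, and its mean is the midpoint. The function $\cosh\sqrt s=\sum_j s^j/(2j)!$ is increasing and convex for $s\ge0$. Bounding it by its chord on this interval gives

$$E\cosh\|u+\xi_i\|\le\tfrac12\big(\cosh(r-w)+\cosh(r+w)\big)=\cosh r\,\cosh w.$$

By independence and induction, $E\cosh\|\sum_i\xi_i\|\le(\cosh w)^m\le e^{mw^2/2}$. Markov's inequality and (8) now give

$$P\Big(\Big\|\sum_i\xi_i\Big\|>mw^2\Big)\le\frac{e^{mw^2/2}}{\cosh(mw^2)}\le2e^{-mw^2/2}\le2\Big(\frac\delta{4m}\Big)^2\le\frac\delta2.\qquad\blacksquare$$

The first estimate below is standard (De Vito et al. 2005; Jalnapurkar 2005). For the second we test the sample against a fixed eigenfunction, an idea from the analysis of kernel PCA (Shawe-Taylor et al. 2005).

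**Lemma 2** *With probability at least $1-\delta$,*

$$\|g-L_kf_\rho\|_\rho\le2Mw\qquad\text{and}\qquad\tau\le\frac{1+\|B\|}m+w.\tag{9}$$

**Proof** The vectors $y_ik_{x_i}\in\mathcal H_k$ have norm at most $M$ and mean $L_kf_\rho$. Center them and apply Lemma 1 with $c=2M$. By (2), the first inequality holds with probability at least $1-\delta/2$.

Since $L_k$ maps into $\mathcal H_k$, we can choose $h\in\mathcal H_k$ with $L_kh=\tau h$ and $\|h\|_k=1$. Then $0\le h^2\le1$ by (2), and $Eh(x)^2=\tau$ by (3). Put $u_i=h(x_i)$ and $s=\sum_iu_i^2$. Lemma 1, applied to the scalars $u_i^2-\tau$ with $c=1$, gives $\tau\le s/m+w$ with probability at least $1-\delta/2$. Finally, by the Cauchy–Schwarz inequality,

$$s^2=\Big\langle h,\sum_iu_ik_{x_i}\Big\rangle_k^2\le\sum_{i,j}u_iu_jK_{ij}\le\sum_{i,j}\frac{u_i^2+u_j^2}2K_{ij}\le(1+\|B\|)s.$$

Thus $s\le1+\|B\|$, and a union bound completes the proof. $\blacksquare$

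## Error Bound for Parzen Windows

The event (9) does not involve $\lambda$, and the rest of the argument is deterministic. Eigenvalues below $\lambda$ are accounted for by $A(\lambda)$. Eigenvalues above $\lambda$ are so close to it that they are accounted for by $S(\lambda)$.

**Lemma 3** *With probability at least $1-\delta$, simultaneously for all admissible $\lambda$,*

$$\int_X(f_{p,\lambda}-f_\rho)^2d\rho_X\le S(\lambda)+A(\lambda).\tag{10}$$

**Proof** Assume (9), let $\lambda$ be admissible, and put $\mu=\lambda+1/m$. By (7), (8) and (9),

$$\tau\le\lambda+\frac2m+w\le\lambda+3w.\tag{11}$$

From (1) and (4),

$$f_{p,\lambda}-f_\rho=\frac{g-L_kf_\rho}\mu+\sum_{t_j>\lambda}\Big(\frac{t_j}\mu-1\Big)a_j\phi_j+\sum_{t_j\le\lambda}\Big(\frac{t_j}\mu-1\Big)a_j\phi_j.$$

We bound the three terms in $L^2(\rho_X)$.

The first has norm at most $2Mw/\lambda$, by (9).

In the second, $t_j$ and $\mu$ both lie in $[\lambda,\lambda+3w]$, so $|t_j/\mu-1|\le3w/\lambda$. By (4), its norm is at most $3Mw/\lambda$.

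In the third, $|t_j/\mu-1|\le1$. By (4) and (6), its norm $N$ satisfies $N^2\le\sum_{t_j\le\lambda}a_j^2\le\min\{M^2,A(\lambda)\}$.

Since $w^2\le w\le v^*$, we conclude that

$$\|f_{p,\lambda}-f_\rho\|_\rho^2\le\Big(N+\frac{5Mw}\lambda\Big)^2\le A(\lambda)+M^2\Big(\frac{10}\lambda+\frac{25}{\lambda^2}\Big)v^*\le A(\lambda)+S(\lambda).\qquad\blacksquare$$

## Discussion

It remains to choose $\lambda$ as ZPR do, by solving $A'=-S'-D'$. This presupposes that $0<\|L_k^{-1/4}f_\rho\|_\rho<\infty$, since otherwise the equation is undefined or has no admissible solution. Lemma 3 needs no such assumption. The monotonicity argument below is theirs.

**Theorem 4** *Let $0<\|L_k^{-1/4}f_\rho\|_\rho<\infty$. The equation $A'(\lambda)=-S'(\lambda)-D'(\lambda)$ has a unique admissible solution $\lambda^\#$, which minimizes $D+S+A$. With probability at least $1-\delta$, the function $f_p=f_{p,\lambda^\#}$ satisfies*

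$$\int_X(f_p-f_\rho)^2d\rho_X\le S(\lambda^\#)+A(\lambda^\#)\le2\big(D(\lambda^\#)+S(\lambda^\#)+A(\lambda^\#)\big).\tag{12}$$

**Proof** With $q=\lambda m+1-\|B\|$, differentiation gives

$$\lambda\,(D+S+A)'(\lambda)=\frac{A(\lambda)}2-64M^2v^*\Big(\frac1\lambda+\frac1{\lambda^2}\Big)-2\|B\|^2\Big(\frac1{\lambda^2q^2}+\frac m{\lambda q^3}\Big).$$

This is continuous and strictly increasing on $(\lambda_0,\infty)$, and tends to $+\infty$ as $\lambda\to\infty$. It tends to $-\infty$ as $\lambda\downarrow\lambda_0$, through the second term if $\lambda_0=0$ and through the third otherwise. So it has exactly one zero $\lambda^\#$, which is the minimizer. Now apply Lemma 3 at $\lambda^\#$. $\blacksquare$

The outer inequality in (12) is Theorem 4 of ZPR. Note that $\lambda^\#$ depends on the sample through $\|B\|$. The uniformity in Lemma 3 is what allows us to substitute it.

The proof also exposes a limitation of the theorem. On the event (9), inequality (11) gives, for every admissible $\lambda$,

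$$(\lambda/t_j)^{1/2}\ge(1+3w/\lambda)^{-1/2}\ge1-\frac{3w}{2\lambda}.$$

Multiplying by $a_j^2$ and summing over the nonzero $a_j$, we find

$$\|f_\rho\|_\rho^2\le A(\lambda)+\frac{3M^2w}{2\lambda}\le A(\lambda)+S(\lambda).$$

Thus the zero function satisfies the same bound. On this event, neither (10) nor the ZPR bound can certify that Parzen Windows has smaller squared error than the zero function. This explains why the theory of RLS is not needed.

## Example

An example with a known target shows that the conventions in our statement cannot simply be dropped. Let $\rho_X$ be uniform on two points $x,x'$ with $k(x,x')=1/2$, and let $y=1$ always. Then $f_\rho=1$, $L_kf_\rho=3/4$ and $A(\lambda)=(4\lambda/3)^{1/2}$. Keep $\delta$ and $c_v$ fixed, so that $v^*\to0$ as $m\to\infty$.

First, ZPR also write $f_p$ for the unnormalized sum $\sum_iy_ik_{x_i}$, which defines the same classifier. Their inequality cannot refer to that sum. Its squared error here is at least $(m/2-1)^2$ for $m\ge2$. On the other hand, $\lambda=2$ is admissible and $D(2)\le1/4$, so the right side of (12) stays bounded as $m\to\infty$.

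Second, it is not enough for $M$ to bound $|f_\rho(x)-y|$, which here is zero. For $m=1$ we have $D=0$ and $\lambda_0=0$, so the right side of (12) would tend to zero with $M$. But $f_{p,\lambda}\le1/2$ at the unsampled point, so the squared error is at least $1/8$.

Third, Lemma 3 does not extend to all $\lambda>0$. At $\lambda=1/4$ the squared error tends to 4 almost surely as $m\to\infty$, while $S+A$ tends to $1/\sqrt3$.

## Summary

We have proved the ZPR error bound for Parzen Windows from Hoeffding's inequality and one eigenfunction expansion. The key step is that an admissible $\lambda$ dominates the spectrum of $L_k$, up to a sampling error. The resulting bound is $S+A$ rather than $2(D+S+A)$, and it holds for all admissible $\lambda$ at once. The bounds for Parzen Windows and RLS therefore have the same form, and what separates them is the restriction $\lambda>\lambda_0$.
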